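# End-to-End Design of Real-Time Task Graphs: A Polylogarithmic Approximation for In-Phase Designs and Inapproximability for Free Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing harmonic periods is only the first step in designing a real-time system. The tasks also need offsets, deadlines, priorities and processors under which end-to-end timing bounds hold. We study this complete problem for preemptive tasks with upper bounds on their periods, and measure a design by the processor speed it needs. Its approximability turns out to depend on whether producers and consumers are kept in phase.

For any task graph with $n$ tasks, we give a randomized polynomial time algorithm that comes within a factor $O(\log^3 n)$ of the best in-phase design. The platform may be distributed, provided each task is bound to a node of identical processors. On such platforms no constant factor is possible unless P = NP. Now suppose that each consumer may choose which of its producer's items to read. Then, even on one processor, it is NP-hard to approximate the optimal speed within $2^{L^{1-\varepsilon}}$, where $L$ is the binary input length. Every polylogarithmic factor remains NP-hard even if all periods must be equal.

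## 1 Introduction

The timing requirements of a control system refer to its inputs and outputs. An output must be refreshed often enough, the samples behind it must be recent (*freshness*), and samples that are combined must be taken at nearly the same time (*correlation*). The designer has to turn these requirements into task parameters that a scheduler can meet.

Gerber, Hong and Saksena [9] formulated this problem and proposed to solve it in stages, with periods first and offsets and deadlines afterwards. Saksena and Hong [15] carried the method to distributed systems. Ryu and Hong [14] gave a polynomial time algorithm for the first stage. It places all periods in one divisibility chain and at most doubles the optimal utilization. They use utilization as a proxy for schedulability, and name distributed platforms as the next step.

Under end-to-end constraints, however, low utilization does not imply schedulability, because tight freshness bounds can force many jobs into a short interval. Later work has studied optimal harmonic periods for independent tasks [12] and period optimization for distributed systems by mathematical programming [3]. We know of no published polynomial time algorithm with a nontrivial guarantee for the complete problem on general task graphs.

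In this paper we give such an algorithm, and identify the modeling assumption that makes it possible. In [9, 14, 15] tasks run *in phase*: a consumer that is three times slower than its producer reads items 0, 3, 6, and so on. For these designs we show that the periods of [14], although chosen without regard to execution times or end-to-end bounds, can always be completed to a design that needs $O(\log^3 n)$ times the optimal speed. The result is a partitioned fixed-priority system, while the optimum may use any preemptive schedule.

It is natural to relax the rule and let another consumer read items 1, 4, 7, and so on, since this spreads the load. We show that this freedom makes the problem inapproximable. Freshness bounds can then force periods to be nearly coprime. Even at a single rate, they can encode integer linear equations in the way paths wind around the period. Choosing phases for a prescribed period has long been known to be NP-complete [17]. Our reductions must withstand more, since the designer may both speed up the processor and shorten the periods.

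The algorithm uses spreading constraints [6] and follows Feige's approach to graph bandwidth [8], refined in [5], of bounding the probability that many points land close together. Its random displacement is built as in Rao [13], from the partitions of [1, 7, 10]. We add a relaxation for one-sided timing constraints and a counting argument that handles all repetitions of tasks with different periods.

Section 2 defines the problem. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Problem Formulation

A system is a directed acyclic graph $G(V,E)$ on $n\ge2$ tasks, where an edge $i\to j$ means that $j$ consumes data produced by $i$. Task $i$ has a rational execution time $e_i>0$. Each tail task, that is, each task without consumers, has a positive integer maximum period $T_i^u$. Every other task inherits the smallest maximum period of the tails it reaches.

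The platform consists of nodes. Node $q$ has $M_q$ identical processors and hosts a given set $V_q$ of tasks. We may assume $M_q\le|V_q|$. A communication link can be modeled as a node whose tasks are preemptive messages.

A *design* specifies the following parameters.

| notation | description |
|---|---|
| $T_i$ | The period, with $0<T_i\le T_i^u$. On each edge $i\to j$, $T_j$ is an integer multiple of $T_i$, written $T_i\mid T_j$. |
| $O_i,\ D_i$ | The offset and deadline, with $0\le O_i<D_i\le O_i+T_i$. Job $k\ge0$ has the *window* $[O_i+kT_i,\ D_i+kT_i]$. |
| $\lambda_{ij}$ | The lag of edge $i\to j$, with $\lambda_{ij}\ge0$ and $\lambda_{ij}\equiv O_j-D_i \pmod{T_i}$. |

After start-up, each job of $j$ reads from the job of $i$ whose window closed $\lambda_{ij}$ before its own window opened. The *latency* of a path is the sum of its window lengths and lags. A *freshness constraint* $(i,j,F)$, with $j$ reachable from $i$ and rational $F>0$, requires every path from $i$ to $j$ to have latency at most $F$.

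A design is *in phase* if $\lambda_{ij}=O_j-D_i$ on every edge. Job $k$ of $j$ then reads from job $kT_j/T_i$ of $i$, and the constraint $(i,j,F)$ becomes

$$D_j-O_i\le F. \tag{1}$$

For in-phase designs we allow constraints (1) on arbitrary pairs of tasks. This also expresses correlation bounds and, with $i=j$, jitter bounds. Our lower bounds use freshness constraints only.

A design is *feasible at speed $s$* if it meets its constraints and some preemptive schedule gives each job of each task $i$ a total of $e_i/s$ time units within its window. A job may migrate within its node but cannot run on two processors at once. On one processor, time sharing gives such a schedule whenever the *densities* $e_i/(D_i-O_i)$ of the open windows always sum to at most $s$.

The problem is the following.

> Given a task graph, a platform, maximum periods and end-to-end constraints, find a design that is feasible at the lowest possible speed.

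Let $s_{\rm in}$ be the infimum of the feasible speeds over in-phase designs, and $s_{\rm free}$ the infimum over all designs. Our lower bounds apply even to estimating these numbers.

We allow real periods, but every design we construct has integer periods. All results therefore hold under either convention. Logarithms are to base 2 unless indicated.

## 3 Design Algorithm

This section and the next concern in-phase designs. An edge $i\to j$ then requires $D_i-O_j\le0$, so we treat it as one more constraint $(j,i,0)$ of the form (1).

### 3.1 Harmonic Periods

We take the periods from [14]. Number the tail tasks so that $T_1^u\le T_2^u\le\cdots$, and set $T_1=T_1^u$ and $T_i=\lfloor T_i^u/T_{i-1}\rfloor T_{i-1}$. Give every other task the smallest period of the tails it reaches.

Then $T_i^u/2<T_i\le T_i^u$ for every task, and the edge conditions hold. Moreover, the periods form a *chain*: of any two, one divides the other.

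### 3.2 A Linear Relaxation

For a trial speed $\sigma$, replace each $e_i$ by $e_i/\sigma$. We seek nominal times $x_i$ and a pseudometric $d$ on $V$. The distance $d(i,j)$ says how far tasks $i$ and $j$ may later be moved relative to each other.

For every constraint $(i,j,F)$, including those from edges, we require

$$x_j-x_i+d(i,j)+\frac{e_i+e_j}{8}\le F. \tag{2}$$

For every task $i$, node $q$ and power of two $r$ with $e_{\min}\le r\le2\sum_j e_j$, we require

$$\sum_{j\in V_q\setminus\{i\}}e_j\,\bigl(r-d(i,j)\bigr)^+\le4M_qr^2. \tag{3}$$

With auxiliary variables for the positive parts, this is a linear program LP($\sigma$) of polynomial size.

**Lemma 1.** *LP($\sigma$) is feasible for every $\sigma>s_{\rm in}$.*

*Proof.* Take an in-phase design and a schedule for it at speed $\sigma$. Independently for each $i$, let $\tau_i$ be a uniformly random instant at which job 0 of task $i$ runs. Put
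$$x_i=\tfrac12\mathbb E\tau_i,\qquad d(i,j)=\tfrac14\mathbb E|\tau_i-\tau_j|.$$
Then $d$ is a pseudometric.

Consider a constraint $(i,j,F)$ and let $\Delta=\tau_j-\tau_i$. Since $\mathbb E\tau_j\le D_j-e_j/2$ and $\mathbb E\tau_i\ge O_i+e_i/2$, we have $\mathbb E\Delta+(e_i+e_j)/2\le F$. Since $\Delta\le F$ always and $F\ge0$, we also have $\mathbb E\Delta+\mathbb E|\Delta|=2\,\mathbb E\Delta^+\le2F$. Adding these inequalities and dividing by 4 gives (2).

By Jensen's inequality, the left side of (3) is at most $\mathbb E\sum_j e_j(r-|\tau_j-\tau_i|/4)^+$. At most $M_q$ jobs run on node $q$ at any time. Conditioning on $\tau_i$ therefore bounds this expectation by $M_q\int(r-|t|/4)^+dt=4M_qr^2$. ∎

Let $B(i,r)=\{j:d(i,j)<r\}$. For every power of two $r\ge e_{\min}$, any solution of the program satisfies

$$\sum_{j\in V_q\cap B(i,r),\ j\ne i}e_j\le16M_qr. \tag{4}$$

This follows from (3) at radius $2r$ if $r\le\sum_je_j$, and is trivial otherwise.

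### 3.3 Random Displacement

The nominal times may be crowded together. We spread them by a random displacement that respects $d$. Define
$$\alpha(i,R)=1+\ln\frac{|B(i,R)|}{|B(i,R/16)|}.$$

**Lemma 2.** *There are a constant $c\ge1$ and a randomized polynomial time procedure that, with probability at least $7/8$, produces the distribution of a Gaussian vector $(g_i)_{i\in V}$ with the following properties.*

*(a) With probability at least $7/8$, $|g_i-g_j|\le d(i,j)$ for all $i,j$.*

*(b) Let $R\ge e_{\min}$ be a power of two, and let $Y$ be a nonempty set of tasks at distance at least $R$ from $i$. Condition on $(g_j)_{j\in Y}$. Then for every $T>0$ and every interval $I$ of length $2\ell$,*
$$\Pr[g_i\in I+T\mathbb Z]\le\frac{2\ell}{T}+c\,\alpha(i,R)\,\frac{\ell}{R}\log n.$$

*Proof.* We use the following result [10, Lemma 1.7], which is based on [1, 7]. Given a finite pseudometric space and a power of two $\delta$, one can sample in polynomial time a partition into clusters of diameter at most $\delta$. Each point $x$ is *padded* with probability at least $1/2$, meaning that its cluster contains the open ball about $x$ of radius
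$$\delta\Big/\Bigl(16+16\ln\frac{|B(x,\delta)|}{|B(x,\delta/8)|}\Bigr).$$

Let $R$ range over the powers of two between $e_{\min}$ and the diameter of $d$. There are polynomially many such scales. Let $d_R$ be the shortest-path pseudometric obtained from $d$ after setting all distances of at most $R/(2n)$ to zero. Then $d_R\le d<d_R+R/2$.

Apply the cited result to $d_R$ with $\delta=R/2$. The clusters have $d$-diameter less than $R$, and the padding radius at $i$ is at least $R/(32\alpha(i,R))$. Draw $J$ independent partitions at each scale. By the Chernoff bound, a polynomial $J$ ensures with probability at least $7/8$ that every task is padded in at least $J/4$ partitions at every scale. Fix such partitions.

For a partition $P$ at scale $R$, let $P(i)$ be the cluster of $i$, and put $\varphi_P(i)=\min\{R,\ d_R(i,V\setminus P(i))\}$. Attach an independent standard normal variable $\xi_{P,C}$ to each cluster $C$ of each partition $P$. For a constant $c_1\ge1$, define
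$$g_i=\frac1{c_1\sqrt J\,\log n}\sum_P\varphi_P(i)\,\xi_{P,P(i)}.$$

(a) Whether or not $i$ and $j$ share a cluster, the difference of their terms for $P$ has variance at most $2\min\{R,d_R(i,j)\}^2$. This vanishes for $R\ge2n\,d(i,j)$. The scales $R\le d(i,j)$ contribute a geometric series, and only $O(\log n)$ scales lie in between. Hence $g_i-g_j$ has variance $O\bigl(d(i,j)^2/(c_1^2\log n)\bigr)$. For large $c_1$, the Gaussian tail bound and a union bound give (a).

(b) Condition on all variables $\xi$ except those of the scale-$R$ clusters containing $i$. These clusters miss $Y$, so $(g_j)_{j\in Y}$ is now determined. The variable $g_i$ is still normal, with standard deviation at least $R/(64c_1\alpha(i,R)\log n)$. Its density $f$ is unimodal, so $\sum_{k\in\mathbb Z}f(y+kT)\le1/T+\max f$ for every $y$. Integrating over $I$ gives (b) with $c=64c_1$. ∎

The complete algorithm follows. It starts from
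$$\sigma_0=\max\Bigl\{\max_i\frac{e_i}{T_i^u},\ \max_q\frac1{M_q}\sum_{i\in V_q}\frac{e_i}{T_i^u}\Bigr\},$$
which is a lower bound on $s_{\rm in}$.

**Design Algorithm**

1. Assign the periods of Section 3.1.
2. Find the first $\sigma\in\{\sigma_0,2\sigma_0,4\sigma_0,\dots\}$ for which LP($\sigma$) has a solution $(x,d)$. Replace each $e_i$ by $e_i/\sigma$.
3. Draw $g$ as in Lemma 2 and put $t_i=x_i+g_i$.
4. Let $[O_i,D_i]$ be an interval of length $e_i/8$ inside $[t_i-e_i/8,\ t_i+e_i/8]$. Shift all times by a common amount to make the offsets nonnegative.
5. Place each task independently on a uniformly random processor of its node. Give higher priority to smaller $e_i$.

Step 4 needs $t_i$ only to within $e_i/16$, so polynomially many bits of precision suffice.

## 4 Algorithm Analysis

Lemma 1 gives $\sigma\le2s_{\rm in}$. Step 2 makes polynomially many trials. Indeed, a design is feasible once the speed suffices to run all tasks in topological order within one time unit and within the smallest positive bound $F$.

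From now on, execution times are the scaled ones. Since $\sigma\ge\sigma_0$,

$$e_i<2T_i\quad\text{and}\quad\sum_{i\in V_q}e_i/T_i\le2M_q. \tag{5}$$

We assume that the distribution of $g$ has the properties in Lemma 2.

Fix a task $a\in V_q$ and a power of two $\ell\ge e_{\min}$. Let $A=\{j\in V_q\setminus\{a\}:e_j\le\ell\}$. Say that $j\in A$ *meets* $a$ if the two tasks share a processor and
$$t_j-t_a\in[-\ell,\ell]+T_j\mathbb Z. \tag{6}$$
Let $X(a,\ell)$ be the sum of $e_j/\ell$ over the tasks that meet $a$.

**Lemma 3.** *With probability at least $1-1/(8n^2)$, $X(a,\ell)=O(\log^3n)$.*

*Proof.* Let $k=\lceil\log(8n^3)\rceil$. Let $W$ be the sum of $\prod_{j\in S}(e_j/\ell)$ over all $k$-element sets $S$ of tasks that meet $a$. We first bound $\mathbb EW$.

Put $\mu_j=e_j/(\ell M_q)$ for $j\in A$, $\mu_a=1$, and $\mu_j=0$ for all other tasks. For $R\in\{\ell,2\ell,4\ell,\dots\}$, put $h(j,R)=c\,\alpha(j,R)(\ell/R)\log n$, and define
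$$\Lambda=\max_j\sum_Rh(j,R)\,\mu\bigl(B(j,8R)\bigr).$$
By (4), $\mu(B(j,8R))\le\min\{130R/\ell,\ n\}$. Moreover, $\sum_R\min\{130,n\ell/R\}=O(\log n)$, and $\sum_R(\alpha(j,R)-1)\le4\ln n$ by telescoping. Hence $\Lambda=O(\log^2n)$.

*(i) The probability for one set.* Fix $S\subseteq A$. Order $S\cup\{a\}$ with $a$ first and the other tasks by nonincreasing period. Let $N_\ell=S\cup\{a\}$. Obtain $N_{2R}$ by scanning $N_R$ in order and keeping each task that is at distance at least $2R$ from all tasks already kept.

Task $a$ is always kept. Every $j\in S$ has a *level* $R_j$ with $j\in N_{R_j}\setminus N_{2R_j}$. It also has a *parent*, chosen among the earlier tasks of $N_{2R_j}$ at distance less than $2R_j$ from it.

Reveal $g_a$, and then the $g_j$ for $j\in S$ in order of nonincreasing level. If $R_j>\ell$, all tasks revealed before $j$ lie in $N_{R_j}$, so Lemma 2(b) applies with $R=R_j$. If $R_j=\ell$, then $h(j,R_j)\ge1$. In both cases (6) has conditional probability at most $2\ell/T_j+h(j,R_j)$. Processors are chosen independently of $g$, so

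$$\mathbb EW\le\sum_{|S|=k}\ \prod_{j\in S}\mu_j\Bigl(\frac{2\ell}{T_j}+h(j,R_j)\Bigr). \tag{7}$$

*(ii) Counting trees.* A *leveled tree* is a rooted tree on a subset of $A\cup\{a\}$ with a level $R_j\in\{\ell,2\ell,\dots\}$ at each non-root vertex $j$. We require that $j$ be at distance less than $2R_j$ from its parent, and that levels strictly increase toward the root. The *weight* of the tree is the product of $\mu_j$ over all vertices and of $h(j,R_j)$ over the non-root vertices.

Let $Z_b(B)$ be the total weight of the leveled trees with $b$ vertices inside a set $B$. With $C_b$ the Catalan numbers, we claim that

$$Z_b(B)\le\mu(B)\,C_{b-1}\Lambda^{b-1}\le\mu(B)(4\Lambda)^{b-1}. \tag{8}$$

This is clear for $b=1$. For $b>1$, cut the edge from the root to a child $j$ of highest level $R$, breaking ties by index. Every vertex is within $2R+R+\cdots\le4R$ of the root, so the part containing the root lies in $B(j,8R)$.

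Fix the subtree rooted at $j$, and suppose it has $b'$ vertices. By induction, summing over $R$ and over the other part multiplies its weight by at most
$$\sum_Rh(j,R)\,Z_{b-b'}\bigl(B(j,8R)\bigr)\le C_{b-b'-1}\Lambda^{b-b'}.$$
Thus $Z_b(B)\le\sum_{b'=1}^{b-1}Z_{b'}(B)\,C_{b-b'-1}\Lambda^{b-b'}$. The Catalan recurrence gives (8).

*(iii) The periodic terms.* Expand the product in (7). Whenever $j$ takes the factor $2\ell/T_j$, cut the edge to its parent. Each term becomes a forest of leveled trees with $k+1$ vertices in all, and different terms give different forests.

One tree is rooted at $a$. By (8), the choices for this tree with $b$ vertices have total weight at most $n(4\Lambda)^{b-1}$.

Every other tree carries an extra factor $2\ell/T$, where $T$ is the period of its root. Parents precede their children in our order, so $T$ is the largest period in that tree. Distinct periods differ by a factor of at least 2. By (8) and (5), such trees with $b$ vertices therefore contribute at most
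$$\sum_T\frac{2\ell}{T}\,Z_b\bigl(\{j\in A:T_j\le T\}\bigr)\le(4\Lambda)^{b-1}\sum_{j\in A}\frac{4\ell\mu_j}{T_j}\le8(4\Lambda)^{b-1}.$$
There are $\binom kp$ ways to write $k+1$ as an ordered sum of $p+1$ tree sizes. Hence
$$\mathbb EW\le n\sum_{p=0}^k\binom kp8^p(4\Lambda)^{k-p}=n(4\Lambda+8)^k.$$

*(iv) Conclusion.* Since $2^k\ge8n^3$, Markov's inequality gives $W\le(8\Lambda+16)^k$ with probability at least $1-1/(8n^2)$. Write $X=X(a,\ell)$. Each summand of $X$ is at most 1. If $X\ge k$, choosing $k$ distinct summands one after another shows that $k!\,W\ge(X-k)^k$. Therefore $X\le k(8\Lambda+17)=O(\log^3n)$. ∎

**Theorem 1.** *The Design Algorithm runs in polynomial time. With probability at least $1/2$, it returns an in-phase design that satisfies all end-to-end constraints and meets all deadlines under partitioned fixed-priority scheduling at speed $O(\log^3n)\cdot s_{\rm in}$.*

*Proof.* Let $U$ be the sum of $e_i/T_i$ over the tasks on a given processor. By (5), $U/2$ is a sum of independent terms in $[0,1]$ and has mean at most 1. Hence $\mathbb E\exp(U/2)\le\exp(\mathrm e-1)<6$, and $U\le2\ln(48n)$ except with probability $1/(8n)$.

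Let $\ell_i$ be the power of two in $[e_i,2e_i)$. There are at most $n$ processors and at most $n^2$ pairs $(a,\ell_i)$. So with probability at least $1/2$, all of the following hold:

- the procedure of Lemma 2 succeeds;
- $|g_i-g_j|\le d(i,j)$ for all $i,j$;
- every processor has $U=O(\log n)$;
- every $X(a,\ell_i)$ is $O(\log^3n)$.

For each constraint $(i,j,F)$, inequality (2) then gives
$$D_j-O_i\le t_j-t_i+(e_i+e_j)/8\le F.$$
By (5), each window is shorter than its period. It remains to check the deadlines.

Run the system at speed $s$, and suppose that the earliest missed deadline belongs to a job of task $i$ with window $[y,y+w]$, where $w=e_i/8$. Throughout this window the processor runs that job or jobs of higher priority. No earlier deadline was missed, so the windows of all these jobs intersect $[y,y+w]$. They have length at most $w$, and so lie in $I=[y-w,y+2w]$.

Put $\ell=\ell_i$, so that $|I|\le\ell<16w$. Each of these jobs belongs to a task $j$ with $e_j\le\ell$, and its window contains its own point of $t_j+T_j\mathbb Z$. We bound their total work in two parts.

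(a) A task with $T_j\le\ell$ has at most $2\ell/T_j$ such jobs. These tasks contribute at most $2\ell U$.

(b) A task with $T_j>\ell$ has at most one such job. Among the tasks of this kind that have one, let $a$ have the largest period. The periods form a chain, so $T_j\mid T_a$ for each of the others. Both $t_j+T_j\mathbb Z$ and $t_a+T_a\mathbb Z$ intersect $I$, so $j$ meets $a$. These tasks contribute at most $\ell(1+X(a,\ell))$.

The total work is thus $O(w\log^3n)$, whereas a missed deadline requires it to exceed $sw$. Hence some $s=O(\log^3n)$ suffices. In the original units this is speed $s\sigma\le2s\cdot s_{\rm in}$. ∎

## 5 Limits of Approximation

### 5.1 In-Phase Designs

We first show that the ratio in Theorem 1 must grow with $n$. The reduction adapts one for vector scheduling [2, 16].

**Theorem 2.** *Let the number of nodes be part of the input. Then $s_{\rm in}$ cannot be approximated in polynomial time within any constant unless P = NP. For fixed $\varepsilon>0$, it cannot be approximated within $(\log n)^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.*

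*Proof.* Given a graph on $N$ vertices and a number $k$, consider distinguishing two cases: the graph is $k$-colorable, or every assignment of $k$ colors contains a monochromatic clique of size $\beta$. This is NP-hard for each constant $\beta$. For $\beta=(\log N)^C$ with any fixed $C$, it has no quasi-polynomial algorithm unless the stated inclusion holds [2, 16].

For each $\beta$-clique, create a single-processor node with one unit task for each vertex of the clique. For each vertex $v$, create a unit tail task $z_v$ with maximum period $k$ on a node of its own. It consumes from all tasks of $v$, each with freshness bound 1.

Given a proper coloring, use period $k$. If $v$ has color $b$, give its clique tasks the window $[b,b+\frac12]$ and give $z_v$ the window $[b+\frac12,b+1]$. This in-phase design is feasible at speed 2.

Conversely, take a design feasible at speed $s$ and a late time $y$. Each $z_v$ has a deadline in $[y+b,y+b+1)$ for some $b\in\{0,\dots,k-1\}$. Give $v$ that color. Every task of $v$ then has a window inside $[y+b-1,y+b+1]$, so a monochromatic $\beta$-clique forces $s\ge\beta/2$. Since $\log n=O(\beta\log N)$, both claims follow. ∎

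### 5.2 Free Phases

Both remaining reductions use the same device. A *tie of width $\eta$* between tasks $i$ and $j$ is a new tail task $z$, with edges $i\to z$ and $j\to z$ and constraints $(i,z,\eta)$ and $(j,z,\eta)$. We tie two tasks only when neither reaches the other.

The latencies of the two edges lie in $(0,\eta]$. They are congruent to $D_z-O_i$ modulo $T_i$ and to $D_z-O_j$ modulo $T_j$, respectively. Therefore, in every design that meets the constraints,

$$\tau\mid T_i\ \text{ and }\ \tau\mid T_j\quad\Longrightarrow\quad O_i-O_j\text{ is within }\eta\text{ of a multiple of }\tau. \tag{9}$$

**Theorem 3.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate $s_{\rm free}$ within $2^{L^{1-\varepsilon}}$, where $L$ is the binary length of the input. This holds on a single processor.*

*Proof.* Let $H$ be a graph on $N$ vertices. Its chromatic number $\chi$ is NP-hard to approximate within $\sqrt N$ [18]. Its fractional chromatic number $\chi_f$ satisfies $\chi\le(1+\ln N)\chi_f$ [11].

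Fix $k\le N$ and a large integer constant $C$. Put $m_0=k!\,2^{N^C}$, $m=km_0$ and $\eta=1/m$. The integers $\pi_b=1+(k+b)m_0$, for $0\le b<k$, lie in $[m,2m]$. They are pairwise coprime, because a prime dividing two of them would divide their difference and hence $m_0$. Let $Q$ be their product.

*Construction.* All maximum periods equal $Q$. There are two tasks called root and top. For each vertex $v$ there are tasks $h_v,a_v,z_v,c_v,b_v$, with edges
$$\text{root}\to h_v\to a_v\to z_v\to c_v,\qquad\text{root}\to b_v,\qquad a_v\to\text{top},$$
and an edge $a_w\to b_v$ for each neighbor $w$ of $v$. Impose the constraint $(a_v,c_v,2)$. Tie $b_v$ to $a_v$ and to $c_v$, each with width $\eta$.

The execution time is $m$ for each $h_v$. It is 1 for root, top and each $z_v$, and $\eta$ for all other tasks. In all there are $n=7N+2$ tasks.

*(a) If $\chi\le k$, then $s_{\rm free}\le2n$.* Give root period 1, and give top and all ties period $Q$. Root and top get the window $[0,1]$. For a vertex $v$, let $\pi$ be the integer belonging to its color. Give $h_v,a_v,z_v,c_v$ period $\pi$, and give $b_v$ period $Q/\pi$. All divisibility conditions hold because neighbors have different colors.

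By the Chinese remainder theorem, there is a positive integer $y$ with $y\equiv1\pmod\pi$ and $y\equiv0\pmod{Q/\pi}$. Use the following windows, and the smallest lags.

| $h_v$ | $a_v,\ b_v$ | $z_v$ | $c_v$ | tie of $a_v,b_v$ | tie of $c_v,b_v$ |
|---|---|---|---|---|---|
| $[0,m]$ | $[0,\frac\eta2]$ | $[\frac12,1]$ | $[1,1+\frac\eta2]$ | $[\frac\eta2,\eta]$ | $[y+\frac\eta2,y+\eta]$ |

Every edge into a tie has lag 0 and latency $\eta$. The path from $a_v$ to $c_v$ has latency $1+\eta/2$. Every density is at most 2, so speed $2n$ suffices.

*(b) If some design is feasible at a speed $s\le m^{1/3}$, then $\chi_f\le4k$.* Write $T(i)$ and $O(i)$ for the period and offset of task $i$. A job must fit in its period, so $T(\text{root})\ge1/s$ and $T(a_v)\ge T(h_v)\ge m/s$. Every ratio $u(i)=T(i)/T(\text{root})$ is an integer.

Let $\gamma_v=T(\text{root})\cdot\gcd(u(a_v),u(b_v))$. It divides the periods of $a_v,z_v,c_v$ and $b_v$. Applying (9) to both ties shows that $O(c_v)-O(a_v)$ is within $2\eta$ of a multiple of $\gamma_v$.

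Let $\theta$ be the latency from $a_v$ to $c_v$, less the window length of $c_v$. Then $\theta\equiv O(c_v)-O(a_v)\pmod{\gamma_v}$. Since $\theta$ includes the window of $z_v$, we have $2\eta<1/s\le\theta\le2$. Thus $\theta$ is within $2\eta$ of a positive multiple of $\gamma_v$, and so $\gamma_v\le3$. For large $m$ it follows that

$$T(a_v)/\gamma_v\ge m/(3s)\ge\sqrt m. \tag{10}$$

For a prime $p$, let $\nu_p$ denote the exponent of $p$ in an integer, and let
$$I_p=\{v:\nu_p(u(a_v))>\nu_p(u(b_v))\}.$$
If $v\in I_p$ and $w$ is a neighbor of $v$, then $\nu_p(u(a_v))>\nu_p(u(a_w))$, because $u(a_w)\mid u(b_v)$. Hence $I_p$ is an independent set. Give it weight $2\nu_p(u(\text{top}))\log_mp$.

The integer $T(a_v)/\gamma_v$ divides $u(\text{top})$, and its prime factors are exactly the primes $p$ with $v\in I_p$. By (10), every vertex is therefore covered with weight at least 1. The total weight is $2\log_mu(\text{top})$. This is at most $4k$, since $u(\text{top})\le sQ\le m^{1/3}(2m)^k\le m^{2k}$. This proves (b).

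The input length is $L=O(N^{C+2})$. If $C$ is large in terms of $\varepsilon$, then $2n\cdot2^{L^{1-\varepsilon}}<m^{1/3}$ for large $N$. Run a supposed approximation algorithm for $k=1,\dots,N$, and take the first $k$ for which it reports a speed below $m^{1/3}$. By (a) and (b), $k\le\chi\le4k(1+\ln N)$. This approximates $\chi$ within $O(\log N)$. ∎

The construction also shows that the restrictions of [14] can be expensive. Let $H$ be a single edge $vw$ and let $k=2$, so that $n=16$ and $s_{\rm free}\le32$. If $T(a_v)\mid T(a_w)$, then $\gamma_v=T(a_v)$, contrary to (10). Every design whose periods form a chain thus needs speed above $m^{1/3}$. By Theorem 1, the ratio $s_{\rm in}/s_{\rm free}$ is then unbounded, already for 16 tasks.

### 5.3 Free Phases with Harmonic Periods

Theorem 3 relies on coprime periods. One might hope that requiring a chain of periods restores a polylogarithmic ratio. It does not.

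**Theorem 4.** *For every constant $C$, it is NP-hard to approximate $s_{\rm free}$ within $\log^Cn$ on a single processor. This remains true if the periods are required to form a chain, or to be all equal.*

*Proof.* A Label Cover instance consists of a bipartite graph, a label set $\Sigma$, and a map $\pi_{vw}:\Sigma\to\Sigma$ for each edge $vw$. A labeling satisfies the edge if $\pi_{vw}$ sends the label of $v$ to that of $w$. For instances of size $N$ and $\gamma=\lceil\log^{C+1}N\rceil$, it is NP-hard to tell whether some labeling satisfies all edges or every labeling satisfies less than a $1/\gamma$ fraction of them [4].

Consider the equations
$$\sum_ax_{v,a}=x_0\ \text{ for each vertex }v,\qquad\sum_{a:\,\pi_{vw}(a)=b}x_{v,a}=x_{w,b}\ \text{ for each edge }vw\text{ and label }b. \tag{11}$$
A labeling that satisfies all edges gives a 0/1 solution with $x_0=1$, in which each side of each equation is 0 or 1.

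Conversely, suppose (11) has a nonnegative integer solution with $1\le x_0\le\gamma$. Give each vertex $v$ a uniformly random label $a$ among those with $x_{v,a}>0$. Each edge is then satisfied with probability at least $1/\gamma$.

*Construction.* Let $K=3\gamma$. All maximum periods equal $K$, and all ties have width 2. Create a base task $o$.

For each variable $x$, create a path $p_{x,0}\to\cdots\to p_{x,K}$ with freshness bound 2 on each edge, and tie both its ends to $o$. Call the closed walk $o,p_{x,0},\dots,p_{x,K},o$ the *loop* of $x$.

For each equation, concatenate the loops of the variables on each side. Pad the shorter walk with repetitions of $o$ until the two have equal length. Use them as rows 0 and $K$ of a rectangular array. Fill the first and last columns with $o$, and the remaining positions with new tasks. Tie every two horizontally or vertically adjacent entries of which at least one is new.

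Finally, add a root with an edge to every other task that is not a tie. The root has execution time $K$, and the tasks on the path of $x_0$ have execution time 1. All other tasks have execution time $1/(nK)$. The number $n$ of tasks is polynomial in $N$.

*(a) If all edges can be satisfied, then speed 9 suffices with all periods equal to $K$.* Take the 0/1 solution of (11). We assign each task a position $\theta$ modulo $K$, starting with $\theta(o)=0$ and $\theta(p_{x,i})=ix$.

Along each boundary row of an array, these positions lift to a nondecreasing real sequence that starts at 0 and has steps of at most 1. The two sequences end at the same value, which is 0 or $K$. Fill in the other rows by linear interpolation between them. Any two tied tasks now have real representatives of their positions that differ by at most 1.

Give $o$, each new task and each task on the path of $x_0$ the window $[\theta,\theta+\frac12]$. For the other variables $x$, divide $[\theta,\theta+\frac12]$ into $K+1$ equal parts, numbered from 0, and give $p_{x,i}$ part $i$. Give each tie the window $[\theta+\frac12,\theta+1]$, where $\theta$ is the larger of the two representatives. Give the root $[0,K]$.

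With the smallest lags, all constrained latencies are at most 2. At any time the root contributes density 1, the path of $x_0$ at most 4, and all other tasks together at most 4.

*(b) A design feasible at a speed $s\le\gamma/4$ gives a nonnegative integer solution of (11) with $1\le x_0\le\gamma$.* Let $\tau$ be the period of the root. It divides all periods, and $\tau\ge K/s\ge12$.

Suppose tasks $i$ and $j$ are tied, consecutive on a path, or equal. By (9) and the freshness bounds, there is a unique $\Delta(i,j)\in[-2,2]$ congruent to $O_j-O_i$ modulo $\tau$. Clearly $\Delta(j,i)=-\Delta(i,j)$. On a path edge $i\to j$, $\Delta(i,j)$ is the window length of $i$ plus the lag, so it is positive.

The sum of $\Delta$ around any closed walk is a multiple of $\tau$. Define the value of a variable as the sum around its loop divided by $\tau$. This is an integer. It is nonnegative, because only the two ties of the loop can contribute negative terms, and $-4>-\tau$.

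The sum around a cell of an array has absolute value at most $8<\tau$, so it is zero. Adding over all cells shows that rows 0 and $K$ have equal sums. Thus (11) holds. Also $x_0\le2(K+2)/\tau\le4s\le\gamma$.

Finally, suppose that $x_0=0$. Then the values of $\Delta$ along its path sum to at most 4, so the path has latency at most 6. Hence $K+1$ unit jobs run within an interval of length 6, which is impossible at speed $s\le K/12$. This proves (b).

It is therefore NP-hard to distinguish instances with a single-period design at speed 9 from instances with no design at speed $\gamma/4$. For large $N$, the gap $\gamma/36$ exceeds $\log^Cn$. ∎

## 6 Conclusion

For preemptive tasks with maximum periods, we have shown that the complete in-phase design problem can be approximated within $O(\log^3n)$ on distributed platforms with a given task-to-node mapping. Fixing the periods first, as in [9, 14], therefore costs at most this factor. Without the in-phase rule, no polynomial time algorithm has a comparable guarantee unless P = NP, even on one processor and even with harmonic periods.

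The guarantee is asymptotic, and we have not evaluated the algorithm experimentally. The best ratio for in-phase designs remains open between the conditional lower bound $(\log n)^{1-\varepsilon}$ and the upper bound $O(\log^3n)$.
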